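# The order of uniform convergence for the empirical characteristic function of an arbitrary distribution

Claude

*Autonomous unpublished manuscript*

## Introduction, results, and discussion

Let $X$ be a random vector in $\mathbb R^d$, $d\ge1$, with distribution $F$ and characteristic function $C(t)=Ee^{i\langle t,X\rangle}$, and let $X_1,X_2,\dots$ be independent copies of $X$. Put

$$C_n(t)=\frac1n\sum_{j=1}^ne^{i\langle t,X_j\rangle},\qquad \Delta_n(T)=\sup_{|t|\le T}|C_n(t)-C(t)|.$$

We ask how fast $\Delta_n(T_n)$ tends to zero for a given sequence of radii $T_n$. Csörgő and Totik [6] proved almost sure convergence whenever $\log T_n=o(n)$, and Csörgő [5] supplied rates. He takes a nonincreasing, eventually small sequence $R_n>0$, sets $K_n=\inf\{x>0:P\{|X|>x\}\le R_n\}$, and assumes that

$$\sum_n e^{-M_1R_n^2n}+\sum_n(K_nT_n/R_n)^de^{-M_2R_n^2n}<\infty \tag{1}$$

for some $M_1,M_2>0$. His conclusion is that $\limsup\Delta_n(T_n)/R_n\le2+2\sqrt{M_1}+4\sqrt{M_2}$ almost surely. He leaves open whether the resulting rates are optimal when $T_n\ge n^A$.

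Further bounds on expanding sets are due to Yukich [14] and to Sriperumbudur and Szabó [12]. The latter obtain the order $\sqrt{(\log T)/n}$ under a second moment condition, with leading constant $32\sqrt{2d}$. On a fixed interval, necessary and sufficient conditions are known for the central limit theorem (Marcus [10]) and for the law of the iterated logarithm (Lacey [8]).

In this note we find the order of $\Delta_n(T_n)$ for every distribution and every sequence of radii bounded away from zero. We also give an upper bound with the best possible constants when $T_n\ge1$ and $\log T_n=o(n)$. Let $\gamma_T$ be the centred normal law on $\mathbb R^d$ with covariance matrix $T^2I$, and define

$$H_T(\lambda)=-\log\int e^{-\lambda(1-|C(t)|^2)}\,d\gamma_T(t),\qquad \Phi_n(T)=\frac1{\sqrt n}\Big(1+\int_0^n\frac{H_T(\lambda)}{\lambda^{3/2}}\,d\lambda\Big).$$

If $Y_\lambda$ is the sum of a Poisson($\lambda$) number of independent copies of $X_1-X_2$, then

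$$e^{-H_T(\lambda)}=E\exp\{-T^2|Y_\lambda|^2/2\}. \tag{2}$$

So $H_T$ measures how fast the symmetrized random walk spreads out when seen at resolution $1/T$. It is concave and nondecreasing in $\lambda$, and $0\le H_T(\lambda)\le\lambda$. For $a\ge1$ and $K>0$ we have

$$H_{aT}(\lambda)\le H_T(\lambda)+d\log a,\qquad H_T(\lambda)\le\frac d2\log(1+2\lambda K^2T^2)+4\lambda P\{|X|>K\}. \tag{3}$$

The first inequality follows from $\gamma_{aT}\ge a^{-d}\gamma_T$, and the second from $1-|C(t)|^2\le K^2|t|^2+4P\{|X|>K\}$.

Throughout, $r_n=\sqrt{(\log\log n)/n}$. The letters $b$ and $B$ denote positive absolute constants, and $B_d$ denotes a constant depending only on $d$. Their values may change from one occurrence to the next.

**Theorem 1.** *For every $F$, every $n\ge1$ and every $0<T<\infty$,*

$$b\,\Phi_n(T)-B_d/\sqrt n\le E\Delta_n(T)\le B\,\Phi_n(T). \tag{4}$$

*Moreover, with probability one, for all large $n$ and simultaneously for all $0<T<\infty$,*

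$$b\,\Phi_n(T)-Br_n\le\Delta_n(T)\le B\,\Phi_n(T)+Br_n. \tag{5}$$

The sufficient condition (1) can therefore be replaced by a necessary and sufficient one.

**Corollary 1.** *Let $X$ be nondegenerate and $\inf T_n>0$.*

(i) *Almost surely,*
$$0<\limsup_{n\to\infty}\frac{\Delta_n(T_n)}{\Phi_n(T_n)+r_n}<\infty .$$
*If $\Phi_n(T_n)/r_n\to\infty$, then $\Delta_n(T_n)/E\Delta_n(T_n)\to1$ almost surely.*

(ii) *If $R_n\ge r_n$ for large $n$, then $\Delta_n(T_n)=O(R_n)$ almost surely if and only if $\Phi_n(T_n)=O(R_n)$.*

(iii) *$\Delta_n(T_n)\to0$ almost surely if and only if $H_{T_n}(n)=o(n)$.*

Part (ii) covers every sequence $R_n$ admitted by (1); see (12) below. Part (iii) determines the range of consistency for each individual law.

We turn to the constants. Unless $C$ vanishes at infinity, the variance of $\cos(\langle t,X\rangle+\theta)$ may be close to $1$ for arbitrarily large $t$. A union bound then leads to $\sqrt{2d(\log T)/n}$. The next theorem removes this factor $\sqrt2$ with no assumption on $F$.

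**Theorem 2.** *Let $F$ be arbitrary, $T_n\ge1$ and $\log T_n=o(n)$. For every $\varepsilon>0$, with probability one, for all large $n$,*

$$\Delta_n(T_n)\le(1+\varepsilon)\sqrt{\frac{d\log T_n+2\log\log n}{n}}+B\,\Phi_n(1).$$

**Corollary 2.** *Let $X$ be nondegenerate. If (1) holds and $R_n\downarrow0$, then almost surely*

$$\limsup_{n\to\infty}\Delta_n(T_n)/R_n\le2+\sqrt{M_2}.$$

The last term in Theorem 2 cannot be omitted, by (5) and the inequality $\Delta_n(T_n)\ge\Delta_n(1)$. The coefficient $2$ of $\log\log n$ cannot be lowered: take $X=\pm1$ with equal probabilities and $T_n\equiv2$, and apply the law of the iterated logarithm at $t=\pi/2$. The coefficient $d$ is attained under the following condition:

$$\operatorname{vol}\{t:|t|\le T,\ |C(t)|>\delta\}=O(T^\eta)\quad\text{as }T\to\infty,\quad\text{for all }\delta,\eta>0. \tag{6}$$

This holds if $C$ vanishes at infinity, in particular if $F$ has a density.

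**Theorem 3.** *Assume (6). If $\log T_n=o(n)$, $\log T_n/\log\log n\to\infty$ and $\Phi_n(1)=o(\sqrt{(\log T_n)/n})$, then almost surely*

$$\lim_{n\to\infty}\sqrt{\frac n{\log T_n}}\,\Delta_n(T_n)=\sqrt d .$$

Theorem 1 belongs to the theory of random Fourier series. Conditionally on the sample, the theorem of Marcus and Pisier [11] estimates the symmetrized supremum by a random entropy integral. Talagrand [13, Chapter 7] has two-sided bounds for sums of independent random characters in terms of a family of truncated distances. Integrals of the same shape as $\Phi_n$ occur in the work of Liu [9] on Gaussian couplings, and in that of Bednorz, Martynek and Meller [2] on Bernoulli processes indexed by finite orbits. What Theorem 1 adds is a deterministic formula involving only $|C|$, together with an almost sure statement that is uniform in the radius.

Our proofs use chaining with relative entropy, as in Audibert and Bousquet [1], and Lindeberg's replacement method in the form given by Chatterjee [4]. The passage from Gaussian multipliers to signs follows the idea of [11]. The constant in Theorem 2 comes from a reflection argument in Lemma 1, whose change of variables is the one in Ginibre's inequality [7].

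All limit statements in the following examples hold almost surely.

**Example (1).** Let $P\{|X|>x\}=O((\log x)^{-\alpha})$ for some $\alpha>0$. Taking $\log K=\lambda^{1/(1+\alpha)}$ in (3) gives $H_1(\lambda)=O(\lambda^{1/(1+\alpha)})$.

If $\alpha>1$, which includes the power and exponential tails of [5], then $\Phi_n(1)=O(n^{-1/2})$. Theorem 2 gives:

(i) $\limsup\sqrt{G_n}\,\Delta_n(\exp\{n/G_n\})\le\sqrt d$, whenever $G_n\to\infty$ and $G_n=o(n/\log\log n)$;

(ii) $\limsup\sqrt{n/\log n}\ \Delta_n(n^A)\le\sqrt{Ad}$, for $A>0$;

(iii) $\limsup\sqrt{n/\log\log n}\ \Delta_n((\log n)^A)\le\sqrt{Ad+2}$, for $A>0$.

In [5] the constants corresponding to (i) and (ii) are at least $2+4\sqrt d$ and $2+4\sqrt{1+(A+1/2)d}$, and the rate in (iii) is $\sqrt{(\log n)/n}$. Under (6), both (i) and (ii) become limits with equality. For these laws the question of [5] thus has a positive answer.

If $\alpha<1$, Theorem 1 gives $\Delta_n(T)=O(n^{-\alpha/(1+\alpha)})$ on a fixed ball. The rate stated in [5] is $(\log n)^{-\alpha}$.

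**Example (2).** Let $X=\sum_{k\ge1}\varepsilon_k3^{-k}$, where the $\varepsilon_k$ are independent random signs. This is the Cantor law, and $C(t)=\prod_k\cos(t/3^k)$ does not vanish at infinity. Each pair of unequal neighbouring ternary digits of $\lfloor|t|/\pi\rfloor$ produces a factor of modulus at most $\cos(\pi/9)$. So $|C(t)|>\delta$ permits at most $M=M(\delta)$ such pairs, and the volume in (6) is $O((\log T)^M)$. Hence $\sqrt{n/\log n}\,\Delta_n(n^A)\to\sqrt A$, exactly as for the normal law.

**Example (3).** Let $X=\sum_{k\ge1}\varepsilon_k2^{-k^2}$, another bounded variable with a continuous distribution. We show at the end of the note that, for large $T$ and all $n$,

$$\Phi_n(T)\asymp\min\big\{1,\ n^{-1/2}(\log T)^{1/4}(\log\log T)^{1/2}\big\}. \tag{7}$$

Thus $\Delta_n(n^A)\asymp n^{-1/2}(\log n)^{1/4}(\log\log n)^{1/2}$, and for this law the rate of [5] is not optimal. Also, for $T_n\ge1$, we have $\Delta_n(T_n)\to0$ if and only if $\log T_n=o((n/\log n)^2)$.

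For a general $F$, Theorem 1 gives the order but not the limiting constant. We do not know how to characterize the laws for which the conclusion of Theorem 3 holds.

## Proof of Theorem 1

The inequalities of Hoeffding, Azuma, McDiarmid and Sudakov–Fernique are used in their standard forms; see [3].

Let $U=\mathbb R^d\times(\mathbb R/2\pi\mathbb Z)$, and let $\mu=\mu_T$ be the product of $\gamma_T$ and the uniform law on the circle. For $u=(t,\theta)\in U$ put

$$f_u(x)=\cos(\langle t,x\rangle+\theta),\qquad \xi_j(u)=f_u(X_j)-Ef_u(X),\qquad S(u)=\sum_{j=1}^n\xi_j(u).$$

With $U_T=\{u:|t|\le T\}$ we have $D_n=D_n(T):=n\Delta_n(T)=\sup_{U_T}S$. As the norm of a martingale, $D_n$ is a submartingale.

Let $V(u)=1-Ef_u(X)$. This function is even, and $2V(u-v)$ is the squared $L^2(F)$ distance between the two complex exponentials corresponding to $u$ and $v$. Therefore

$$E(f_u(X)-f_v(X))^2\le2V(u-v),\qquad V(u-v)\le2V(u)+2V(v).$$

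Put $J(\lambda)=J_T(\lambda)=-\log\int e^{-\lambda V}d\mu$. If $\psi\in[-\pi,\pi]$ represents $\theta+\arg C(t)$, then

$$\tfrac12(1-|C(t)|^2)\le V(u)\le1-|C(t)|^2+\psi^2/2.$$

Using the concavity of $H_T$ for the lower bound, and restricting to $|\psi|\le\lambda^{-1/2}$ for the upper bound, we get

$$J(\lambda)\ge\tfrac12H_T(\lambda)\quad(\lambda\ge0),\qquad J(\lambda)\le H_T(\lambda)+2+\tfrac12\log\lambda\quad(\lambda\ge1). \tag{8}$$

**Lemma 1.** *For $0<\beta\le1$,*

$$E\Big(\int e^{\beta S}d\mu\Big)^{1/2}\le\exp\{n\beta^2/8+Bn\beta^3\}.$$

*Proof.* For a bounded function $y$ on $U$, let $\Psi(y)=(\int e^{\beta y}d\mu)^{1/2}$. Write $[\,\cdot\,]$ for the mean under the probability measure proportional to $e^{\beta y}d\mu$. Uniformly over functions $z$ with $|z|\le2$,

$$\frac{\Psi(y+z)}{\Psi(y)}=[e^{\beta z}]^{1/2}=1+\frac\beta2[z]+\beta^2\Big(\frac{[z^2]}4-\frac{[z]^2}8\Big)+O(\beta^3).$$

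Let $\varphi_1,\dots,\varphi_n$ be independent uniform angles, independent of the sample, and put $\eta_j(u)=\sqrt2\cos\varphi_j\,f_u(X_j)$. Both $\xi_j$ and $\eta_j$ are centred. With $a(u)=Ef_u(X)$, the expected coefficient of $\beta^2$ for $z=\eta_j$ exceeds that for $z=\xi_j$ by $[a^2]/4-[a]^2/8\ge0$. Also $E\Psi(y+\eta_j)\ge\Psi(y)$ by Jensen's inequality. Hence

$$E\Psi(y+\xi_j)\le(1+B\beta^3)\,E\Psi(y+\eta_j).$$

Replacing the summands one at a time gives $E\Psi(S)\le e^{Bn\beta^3}E\Psi(\sum_j\eta_j)$.

Now let $W(u)=\sum_j\cos(\langle t,X_j\rangle+\theta+\varphi_j)$. This process is stationary on $U$, and

$$\sum_j\eta_j(u)=\frac{W(u)+W(-u)}{\sqrt2}.$$

Put $\Gamma=e^{\beta W/\sqrt2}$ and $Z(v)=\int\Gamma(v+u)\Gamma(v-u)\,d\mu(u)$. Then $\Psi(\sum_j\eta_j)=Z(0)^{1/2}$, and by stationarity all the variables $Z(v)$ have the same law.

If $u$ and $v$ are independent with law $\mu_T$, then $v+u$ and $v-u$ are independent with law $\mu_{\sqrt2T}$. Thus $\int Z\,d\mu=(\int\Gamma\,d\mu_{\sqrt2T})^2$. By the concavity of the square root,

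$$EZ(0)^{1/2}=E\int Z^{1/2}d\mu\le E\int\Gamma\,d\mu_{\sqrt2T}=\big(Ee^{\beta\cos\varphi_1/\sqrt2}\big)^n\le e^{n\beta^2/8}.$$

The last step uses $Ee^{s\cos\varphi_1}=\sum_k(s^2/4)^k/k!^2\le e^{s^2/4}$. ∎

**Lemma 2.** *For $1\le\lambda\le n$, $0<\beta\le1$ and $x\ge0$, put*

$$Q(x)=\frac{n\beta}4+\frac{J(\lambda)+1+2x}\beta+Bn\beta^2+B\sqrt{\frac n\lambda}\,(1+\log\lambda+x)+B\sqrt n\int_{\lambda/4}^n\frac{H_T(y)}{y^{3/2}}\,dy .$$

*Then $ED_n\le Q(0)$ and $P\{\max_{k\le n}D_k>Q(x)\}\le e^{-x}$.*

*Proof.* Say that a random variable $Y$ is of type $(a,s)$ if $Ee^{(Y-a)/s}\le1$. By convexity, the sum of variables of types $(a,s)$ and $(a',s')$ is of type $(a+a',s+s')$, whatever their dependence.

Let $\lambda_k=2^k\lambda$, and let $p\ge0$ be the first index with $\lambda_p\ge n$. Then $\lambda_p<2n$. For $0\le k\le p$ define

$$d\kappa_k=e^{J(\lambda_k)-\lambda_kV}d\mu,\qquad V_k=\int V\,d\kappa_k,\qquad S_k(u)=\int S(u+v)\,d\kappa_k(v).$$

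Each $\kappa_k$ is a symmetric probability measure. Its relative entropy with respect to $\mu$ is $J(\lambda_k)-\lambda_kV_k\ge0$. By symmetry, translating $\kappa_k$ by $u\in U_T$ increases this entropy by $|t|^2/(2T^2)\le1/2$. We use the variational inequality

$$\int g\,d\kappa\le\operatorname{Ent}(\kappa\,|\,\mu)+\log\int e^g\,d\mu, \tag{9}$$

and its version for $\mu\times\mu$, to bound the terms of

$$S=S_0+\sum_{k=1}^p(S_k-S_{k-1})+(S-S_p).$$

First, (9) gives $\beta S_0(u)\le J(\lambda)+\frac12+\log\int e^{\beta S}d\mu$ on $U_T$. By Lemma 1, $\sup_{U_T}S_0$ is of type

$$\big(n\beta/4+Bn\beta^2+(J(\lambda)+1)/\beta,\ \ 2/\beta\big).$$

Next, for $1\le k\le p$ let $\alpha_k=\frac14\sqrt{\lambda_{k-1}/n}\le\frac14$, and put

$$Z_k=\iint\exp\{\alpha_k(S(v)-S(v'))-2n\alpha_k^2V(v-v')\}\,d\mu(v)\,d\mu(v').$$

Since $|\xi_j(v)-\xi_j(v')|\le4$ and $e^y\le1+y+y^2$ for $|y|\le1$, we have $EZ_k\le1$. Apply (9) to the product of the translates of $\kappa_k$ and $\kappa_{k-1}$ by $u\in U_T$. This gives

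$$\alpha_k(S_k(u)-S_{k-1}(u))\le\log Z_k+1+\sum_{l=k-1}^{k}\big(J(\lambda_l)-\lambda_lV_l+4n\alpha_k^2V_l\big)\le\log Z_k+1+2J(\lambda_k).$$

So $\sup_{U_T}(S_k-S_{k-1})$ is of type $((2J(\lambda_k)+1)/\alpha_k,\ 1/\alpha_k)$.

Finally, let $w(x)=\int(1-f_v(x))\,d\kappa_p(v)\in[0,2]$. By symmetry, $\int f_{u+v}(x)\,d\kappa_p(v)=(1-w(x))f_u(x)$. Also $nEw(X)=nV_p\le J(\lambda_p)$. Hence, for all $u$,

$$S(u)-S_p(u)\le\sum_{j=1}^nw(X_j)+J(\lambda_p).$$

Because $e^{w/2}\le1+w$, the right side is of type $(3J(\lambda_p),2)$.

Adding these estimates, we find that $D_n$ is of type $(a,s)$ with

$$a=\frac{n\beta}4+Bn\beta^2+\frac{J(\lambda)+1}\beta+B\sum_{k=0}^p\sqrt{\frac n{\lambda_k}}\,(J(\lambda_k)+1),\qquad s=\frac2\beta+B\sqrt{\frac n\lambda}.$$

By concavity, $H_T(\lambda_k)\lambda_k^{-1/2}\le B\int_{\lambda_k/4}^{\lambda_k/2}H_T(y)y^{-3/2}dy$. Together with (8), this shows that $a+sx\le Q(x)$. Jensen's inequality gives $ED_n\le a$. Doob's inequality for the submartingale $e^{D_k/s}$ gives the probability bound. ∎

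*The upper bound in (4).* Take $\lambda=1$ and $\beta=n^{-1/2}$ in Lemma 2, and note that $J(1)\le3$.

*The lower bound in (4).* We use Talagrand's majorizing measure theorem [13, Chapter 2] in the following form. Let $G$ be a centred Gaussian process with continuous paths on a compact metric space, and let $\rho(u,v)^2=E(G(u)-G(v))^2$. Then there are nonempty subsets $A_k$, $k\ge0$, with at most $2^{2^k}$ points, such that

$$\sum_{k\ge0}2^{k/2}\rho(u,A_k)\le B\,E\sup G\qquad\text{for all }u. \tag{10}$$

Fix the sample. With independent standard normal variables $g_j,g_j'$, consider on $U_T$ the process

$$G(u)=\sum_{j=1}^n\big(g_j\cos(\langle t,X_j\rangle+\theta)+g'_j\sin(\langle t,X_j\rangle+\theta)\big).$$

Here $\rho(u,v)^2=2\widehat V(u-v)$, where $\widehat V(u)=\sum_j(1-f_u(X_j))$. Let $T'=T/\sqrt{2d}$ and

$$h(\alpha)=-\log\int e^{-\alpha\widehat V}d\mu_{T'}.$$

Expanding the exponential shows that $e^{-\alpha\widehat V}$ is a sum of characters of $U$ with nonnegative, summable coefficients. Every character has a nonnegative integral with respect to $\mu_{T'}$. Consequently $\int e^{-\alpha\widehat V(u-v)}d\mu_{T'}(u)\le e^{-h(\alpha)}$ for every $v$.

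By Markov's inequality, $\mu_{T'}(U_T)\ge1/2$. Let $\nu$ be $\mu_{T'}$ conditioned on $U_T$, and put

$$\ell_\alpha(u)=\inf_k\big\{\alpha\rho(u,A_k)^2/2+2^{k+1}\big\}.$$

Then

$$\int e^{-\ell_\alpha}d\nu\le2e^{-h(\alpha)}\sum_{k\ge0}(2e^{-2})^{2^k}\le e^{-h(\alpha)},$$

so $h(\alpha)\le\int\ell_\alpha\,d\nu$ by Jensen's inequality. Considering the first $k$ with $\alpha\rho(u,A_k)^2/2\le2^{k+1}$, we see that

$$\ell_\alpha(u)\le4+4\sum_{k\ge0}\min\{\alpha\rho(u,A_k)^2,\,2^{k+1}\}.$$

Since $\int_0^\infty\min\{\alpha\rho^2,y\}\alpha^{-3/2}d\alpha=4\rho\sqrt y$, inequality (10) yields

$$\int_{1/n}^1h(\alpha)\alpha^{-3/2}d\alpha\le8\sqrt n+B\,E_g\sup_{U_T}G.$$

We now average over the sample. As $e^{-y}\le1-2y/5$ on $[0,2]$, we have $Ee^{-\alpha\widehat V(u)}\le e^{-2\alpha nV(u)/5}$ for $\alpha\le1$. By Jensen's inequality, (8) and concavity,

$$Eh(\alpha)\ge J_{T'}(2\alpha n/5)\ge H_{T'}(\alpha n)/5.$$

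Write $e_j(t)=e^{i\langle t,X_j\rangle}$, and let $\|\cdot\|$ be the supremum norm on $\{|t|\le T\}$. Substituting $\lambda=\alpha n$, and using (3) to pass from $T'$ to $T$, we obtain

$$n\Phi_n(T)\le B_d\sqrt n+B\,E\Big\|\sum_{j=1}^ng_je_j\Big\|. \tag{11}$$

It remains to remove the Gaussian multipliers. Let $a_k=E\|\sum_{j\le k}\varepsilon_je_j\|$, with independent random signs $\varepsilon_j$. This sequence is nondecreasing, and symmetrization gives $a_k\le2ED_k+\sqrt k$. Since $\sqrt k\,\Phi_k(T)$ is nondecreasing and at least $1$, the upper bound in (4) implies $a_k\le B\sqrt{kn}\,\Phi_n(T)$ for $k\le n$.

Write $g_j=\varepsilon_j\int_0^\infty\mathbf 1\{|g_j|>s\}\,ds$, and let $N(s)$ be the number of $j\le n$ with $|g_j|>s$. For any $M>0$,

$$E\Big\|\sum_{j=1}^ng_je_j\Big\|\le\int_0^\infty Ea_{N(s)}\,ds\le Ma_n+Bn\Phi_n(T)\int_M^\infty P\{|g_1|>s\}^{1/2}ds.$$

For a large enough absolute constant $M$, the last term is absorbed by the left side of (11). Thus $n\Phi_n(T)\le B_d\sqrt n+B\,ED_n$, and (4) is proved.

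Statement (5) follows from (4) and the next lemma with $\varepsilon=1/2$.

**Lemma 3.** *Let $0<\varepsilon<1$. With probability one, for all large $n$ and all $0<T<\infty$,*

$$|\Delta_n(T)-E\Delta_n(T)|\le\varepsilon E\Delta_n(T)+Br_n.$$

*Proof.* Put $\overline D_n(T)=ED_n(T)$, allowing $T=\infty$. This quantity is nondecreasing in $n$ and $T$, is continuous in $T$, tends to $0$ as $T\to0$, and is at most $2n$. Moreover $\overline D_n(T)/n$ is nonincreasing in $n$, because a mean of $n$ terms is the average of $n$ means of $n-1$ terms.

Let $q^3=1+\varepsilon$, $N=\lceil q^j\rceil$ and $N'=\lceil q^{j+1}\rceil$. For large $j$ we have $N'\le q^2N\le2N$. Hence $\overline D_N\le\overline D_n\le q^2\overline D_N$ for $N\le n\le N'$.

Fix $T$. Changing one observation changes $D_n$ by at most $2$. McDiarmid's bound for the moment generating function, together with Doob's inequality, gives

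$$P\{D_N<\overline D_N-y\}\le e^{-y^2/(2N)},\qquad P\Big\{\max_{n\le N'}D_n>\overline D_{N'}+y\Big\}\le e^{-y^2/(2N')}.$$

By the Doob decomposition, $D_n-D_N$ is bounded below, for $n\ge N$, by a martingale that starts at $0$ and has increments bounded by $4$. Apply the maximal form of Azuma's inequality to it, and take $y^2=96N\log j$. Outside an event of probability $3j^{-3}$, we get

$$\overline D_N(T)-2y\le D_n(T)\le q^2\overline D_N(T)+y\qquad(N\le n\le N').$$

Use this for $T=\infty$ and, for each value $q^l$, $l\ge0$, taken by $\overline D_N(\cdot)$, for the smallest radius at which it is taken. There are $O(j)$ such radii, so the Borel–Cantelli lemma applies. By monotonicity in $T$, almost surely for all large $j$, all $N\le n\le N'$ and all $T$,

$$q^{-3}\overline D_n(T)-1-2y\le D_n(T)\le q^3(\overline D_n(T)+1)+y.$$

Since $\log j\sim\log\log n$, the lemma follows. ∎

*Proof of Corollary 1.* As $X$ is nondegenerate, there is a $t$ with $|t|<\inf T_n$ and $|C(t)|<1$. The law of the iterated logarithm at this point gives a $\sigma>0$ such that, almost surely, $\Delta_n(T_n)\ge\sigma r_n$ infinitely often. For large $n$ of this kind, (5) yields $b\Phi_n(T_n)\le(1+B/\sigma)\Delta_n(T_n)$. Together with the upper bound in (5), this proves the first assertion of (i). The second follows from (4) and Lemma 3.

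Part (ii) is immediate from (5). So is (iii), because the inequalities $(\lambda/n)H_T(n)\le H_T(\lambda)\le\min\{\lambda,H_T(n)\}$, valid for $\lambda\le n$, imply

$$2H_T(n)/n\le\Phi_n(T)\le n^{-1/2}+4\sqrt{H_T(n)/n}.\qquad∎$$

## Proof of Theorems 2 and 3

By (3), $H_1(\lambda)=o(\lambda)$ as $\lambda\to\infty$.

**Lemma 4.** *Let $0<\varepsilon\le1/2$. There is an $L_0$, depending only on $\varepsilon$ and on an upper bound of order $o(\lambda)$ for $H_1$, with the following property. If $T\ge1$, $x\ge0$ and*

$$\max\{L_0,\ d\log T+2x\}\le L\le\varepsilon^2n,$$

*then the conclusions of Lemma 2 hold with $Q(0)$ and $Q(x)$ replaced by $(1+B\varepsilon)\sqrt{nL}+Bn\Phi_n(1)$.*

*Proof.* Take $\lambda=L/\varepsilon^2$ and $\beta=2\sqrt{L/n}$. By (3) and (8), if $L_0$ is large enough,

$$J(\lambda)+1+2x\le L+H_1(\lambda)+3+\tfrac12\log\lambda\le(1+\varepsilon)L,\qquad 1+\log\lambda+x\le L.$$

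The first two terms of $Q(x)$ therefore sum to at most $(1+\varepsilon/2)\sqrt{nL}$. The third and fourth are at most $B\varepsilon\sqrt{nL}$. Since $H_T\le L+H_1$, the last term is at most $B\varepsilon\sqrt{nL}+Bn\Phi_n(1)$. ∎

*Proof of Theorem 2.* Let $0<\varepsilon\le1/2$ and $N_j=\lceil(1+\varepsilon)^j\rceil$. For integers $j\ge1$ and $l\ge0$ put

$$x_{jl}=(1+\varepsilon)\log j+2\log(l+1),\qquad L_{jl}=dl+2x_{jl}.$$

Then $\sum_{j,l}e^{-x_{jl}}<\infty$. By Lemma 4 and the Borel–Cantelli lemma, almost surely all but finitely many of the pairs with $L_0\le L_{jl}\le\varepsilon^2N_j$ satisfy

$$\max_{k\le N_j}D_k(e^l)\le(1+B\varepsilon)\sqrt{N_jL_{jl}}+BN_j\Phi_{N_j}(1).$$

Given $n$, choose $j$ with $N_{j-1}<n\le N_j$, and let $l=\lceil\log T_n\rceil$. For large $n$ we have $N_j\le(1+2\varepsilon)n$ and

$$L_0\le L_{jl}\le(1+2\varepsilon)(d\log T_n+2\log\log n)\le\varepsilon^2N_j.$$

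Also $N_j\Phi_{N_j}(1)\le2n\Phi_n(1)$, because $N_j\le2n$ and $H_1(2y)\le2H_1(y)$. This gives the theorem with $B\varepsilon$ in place of $\varepsilon$, which suffices. ∎

*Proof of Corollary 2.* Since $R_n$ is nonincreasing, (1) implies

$$ne^{-2M_1R_n^2n}\le\sum_{k=n+1}^{2n}e^{-M_1R_k^2k}\to0. \tag{12}$$

Thus $nR_n^2\ge(\log n)/(2M_1)$ for large $n$, and $r_n=o(R_n)$. The terms of the second series in (1) tend to zero. Hence, for large $n$, we have $K_n>0$ and $d\log(K_nT_n)\le L:=M_2nR_n^2$.

Put $X'=K_n^{-1}X\mathbf 1\{|X|\le K_n\}$, and let primes refer to this variable. We have $P\{|X|>K_n\}\le R_n$ and

$$e^{i\langle t,X\rangle}=e^{i\langle K_nt,X'\rangle}+e^{i\langle t,X\rangle}\mathbf 1\{|X|>K_n\}-\mathbf 1\{|X|>K_n\}.$$

It follows that

$$E\Delta_n(T_n)\le E\Delta_n'(\max\{1,K_nT_n\})+2R_n+n^{-1/2}.$$

As $|X'|\le1$, (3) gives $H'_1(\lambda)\le\frac d2\log(1+2\lambda)$ and $\Phi'_n(1)\le B_d/\sqrt n$, uniformly in $n$. Since $L\to\infty$ and $L=o(n)$, Lemma 4 with $x=0$ yields $\limsup E\Delta_n(T_n)/R_n\le2+\sqrt{M_2}$. Lemma 3 completes the proof. ∎

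*Proof of Theorem 3.* The upper bound is Theorem 2. By Lemma 3, it suffices to prove the lower bound for $E\Delta_n(T_n)$.

Fix small $\delta,\eta>0$, and let $N=\lfloor T_n^{d-2\eta}\rfloor$. Choose $t_1,\dots,t_N$ successively in the ball of radius $T_n$ so that $|C|\le\delta$ at all the points $t_k$, $2t_k$ and $t_k\pm t_l$, $k\ne l$. This is possible for large $n$, since by (6) the volume excluded at each step is $O(NT_n^\eta)=o(T_n^d)$.

Put $\xi_{jk}=\xi_j(t_k,0)$. For $k\ne l$,

$$E(\xi_{jk}-\xi_{jl})^2\ge(1-\delta)-2\delta-4\delta^2\ge1-7\delta.$$

Since $\log N=o(n)$, Hoeffding's inequality shows that, with probability tending to one, $\sum_j(\xi_{jk}-\xi_{jl})^2\ge(1-8\delta)n$ for all $k\ne l$. On this event we apply the Sudakov–Fernique inequality conditionally on the sample, comparing with $N$ independent normal variables of variance $(1-8\delta)n/2$. Off the event, the conditional expectation of the maximum below is nonnegative. Hence

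$$E\max_k\sum_{j=1}^ng_j\xi_{jk}\ge(1-o(1))\sqrt{(1-8\delta)\,n\log N}.$$

The function $\Lambda(y)=\beta^{-1}\log\sum_ke^{\beta y_k}$ lies between $\max_ky_k$ and $\max_ky_k+\beta^{-1}\log N$. Its third derivative in a direction $z$ is at most $8\beta^2\max_k|z_k|^3$ in modulus. The vectors $(\xi_{jk})_k$ and $(g_j\xi_{jk})_k$ have the same mean and covariance, and $|\xi_{jk}|\le2$. Replacing them one at a time and using Taylor's formula, we get

$$ED_n(T_n)\ge E\max_k\sum_j\xi_{jk}\ge E\max_k\sum_jg_j\xi_{jk}-\frac{\log N}\beta-Bn\beta^2.$$

With $\beta=((\log N)/n)^{1/3}$, both error terms are $o(\sqrt{n\log N})$. Therefore

$$\liminf_{n\to\infty}\sqrt{n/\log T_n}\ E\Delta_n(T_n)\ge\sqrt{(1-8\delta)(d-2\eta)},$$

and it remains to let $\delta,\eta\to0$. ∎

## Calculation for Example (3)

Let $m$ be the largest integer with $2^{m^2}\le T$, so that $m\asymp\sqrt{\log T}$. In (2) we have $Y_\lambda=\sum_k\zeta_k2^{-k^2}$. Given a Poisson($\lambda$) variable $N$, the $\zeta_k$ are independent, and each is a sum of $2N$ random signs.

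Let $\lambda\ge1$. The event $\{N\le2\lambda,\ \zeta_1=\dots=\zeta_m=0\}$ has probability at least $\frac12(4\lambda+1)^{-m}$, and on it $|Y_\lambda|\le8\lambda/T$. By (2) and (3),

$$H_T(\lambda)\le H_{T/(8\lambda)}(\lambda)+\log(8\lambda)\le Bm\log(2+\lambda).$$

Combined with $H_T(\lambda)\le\lambda$, this gives $\Phi_n(T)\le B\min\{1,\sqrt{(m\log m)/n}\}$.

For the converse, take $\lambda=m\log m$ with $m$ large. Outside an event of probability $e^{-b\lambda}$ we have $\lambda/2\le N\le2\lambda$, and then $|\zeta_k|\le4\lambda$ for all $k$. Condition on such an $N$ and on the $\zeta_k$ with $k\notin[m/2,m-1]$.

Distinct values of the vector formed by the remaining $\zeta_k$ give values of $Y_\lambda$ that differ by at least $2^{-(m-1)^2}\ge2^{2m-1}/T$. Indeed, the first differing coordinate $k$ contributes at least $2\cdot2^{-k^2}$, while the later ones contribute at most $16\lambda2^{-(k+1)^2}\le2^{-k^2}$. So at most one value of this vector gives $|Y_\lambda|<2^{2m-2}/T$.

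Each atom of $\zeta_k$ has mass at most $N^{-1/2}$. Hence

$$e^{-H_T(\lambda)}\le e^{-b\lambda}+(\lambda/2)^{-(m-2)/4}+\exp\{-2^{4m-5}\},$$

and so $H_T(\lambda)\ge b\lambda$. By concavity, the same bound holds for all $\lambda\le m\log m$. Therefore $\Phi_n(T)\ge b\min\{1,\sqrt{(m\log m)/n}\}$, which proves (7).

## References

[1] J.-Y. Audibert and O. Bousquet, Combining PAC-Bayesian and generic chaining bounds, *J. Mach. Learn. Res.*, **8** (2007), 863–889.

[2] W. Bednorz, R. Martynek and R. Meller, Dudley-type bound for stationary Bernoulli processes, arXiv:2610.16510 (2026).

[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[4] S. Chatterjee, A generalization of the Lindeberg principle, *Ann. Probab.*, **34** (2006), 2061–2076.

[5] S. Csörgő, Rates of uniform convergence for the empirical characteristic function, *Acta Sci. Math.*, **48** (1985), 97–102.

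[6] S. Csörgő and V. Totik, On how long interval is the empirical characteristic function uniformly consistent?, *Acta Sci. Math.*, **45** (1983), 141–149.

[7] J. Ginibre, General formulation of Griffiths' inequalities, *Comm. Math. Phys.*, **16** (1970), 310–328.

[8] M. T. Lacey, Laws of the iterated logarithm for the empirical characteristic function, *Ann. Probab.*, **17** (1989), 292–300.

[9] J. Liu, Two-sided bounds for entropic optimal transport via a rate-distortion integral, arXiv:2604.14061 (2026).

[10] M. B. Marcus, Weak convergence of the empirical characteristic function, *Ann. Probab.*, **9** (1981), 194–201.

[11] M. B. Marcus and G. Pisier, *Random Fourier Series with Applications to Harmonic Analysis*, Princeton University Press, 1981.

[12] B. K. Sriperumbudur and Z. Szabó, Optimal rates for random Fourier features, arXiv:1506.02155 (2015).

[13] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2nd ed., Springer, 2021.

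[14] J. E. Yukich, Some limit theorems for the empirical process indexed by functions, *Probab. Theory Related Fields*, **74** (1987), 71–90.
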